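# Complier Average Causal Effects for Clustered RCTs When the Evaluator Chooses the ITT Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a treatment changes who receives services, complier average causal effects (CACEs) are estimated from an intention-to-treat (ITT) population that can include few or many persons who would never be served. The estimands do not depend on this choice, but inverse probability weighting estimators do. This article determines which analyses of a clustered RCT are invariant to it. We assume that never-takers are unaffected by the treatment and that outcomes and recipient counts are bounded. We do not assume monotonicity or ignorability. A large-sample analysis is invariant if and only if it uses nonrecipients only through the treatment-control difference in their expected counts by covariate and outcome value. For finitely many covariate values, we derive the narrowest invariant bounds for three CACE estimands. Two further results hold when outcomes also take finitely many values. First, as independent Poisson numbers of never-takers with means of order $L$ are added to each cluster, the sharp bounds from the full data approach the invariant bounds at rate $L^{-1/2}$. Second, no invariant point estimate of the effect on persons served in either condition is always compatible with the data, whereas exactly one is in non-clustered RCTs.

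# 1. Introduction

Many clustered randomized controlled trials (RCTs) test an improvement to a service that only some members of each cluster receive, such as tutoring in schools. Recipients are picked after randomization, so the treatment can change who they are. Schochet [1] defines three CACEs for this setting. They pertain to persons who would be served in the treatment condition (CACE-T), in either condition (CACE-TC), and in both conditions. He estimates them by inverse probability weighting (IPW), using an ITT population of recipients and nonrecipients.

The boundary of that population is left to the evaluator. One team might follow only the students at risk of needing a tutor, and another the entire grade. If both rosters include everyone who would be tutored in either condition, they differ only in never-takers, and the two teams have the same three estimands. Their estimates can still differ with unlimited data. In an example based on the simulation design in [1], adding never-takers moves the limit of the CACE-T estimator from 0.25 to −0.09, while the true effect stays at 0.25.

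We call the choice of never-takers the *frame*, and ask which analyses give the same answer in every frame. Clustering makes this question delicate. The data show how the outcomes of nonrecipients vary jointly with each other and with those of recipients. Added never-takers can obscure this information. They can also add to it, by revealing which treatment clusters resemble which control clusters.

We assume throughout that never-takers are unaffected by the treatment and that outcomes and recipient counts are bounded. There are four results.

1. An analysis is frame invariant exactly when it depends only on the cluster-level distribution of the recipients' data in each condition and on one contrast of expected nonrecipient counts. Covariates and outcomes may be continuous.
2. With finitely many covariate values, the narrowest invariant bounds are explicit. They determine the CACE-TC effect to within a factor of two, but give only trivial bounds on the effect for always-takers.
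3. With finitely many covariate and outcome values, these bounds are also the limits of the sharp bounds as Poisson numbers of never-takers are added independently to each cluster. The error is $O(L^{-1/2})$ for Poisson means of order $L$, and this order cannot be improved.
4. In the same finite setting, every assumption that concerns only potential recipients and identifies the CACE-TC effect can be refuted by some data. Non-clustered RCTs behave differently: there, invariance and compatibility with the data single out one estimate.

Section 2 reviews related work, and Sections 3 and 4 give the framework and estimands. Section 5 states the results, Section 6 illustrates them, and Section 7 concludes. Appendix A contains the proofs.

# 2. Related Literature

We use principal stratification [2] and the estimands in [1]. Principal score methods identify stratum effects through ignorability conditions [3-5]. Recent work relaxes ignorability [6], or replaces monotonicity [7] by an odds ratio or a correlation between the two potential receipt indicators [8-9]. These studies take the population as given. The odds ratio and the correlation both generally change when never-takers are added.

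The closest identification results are the sharp bounds for instrumental variable models without monotonicity [10-13] and their extension to tests of mechanisms [14]. They use person-level distributions in a fixed population. The overlap of the two nonrecipient outcome distributions, which appears in our bounds, comes from this literature. The non-clustered estimate that we single out applies the local monotonicity idea of Dahl et al. [15] to nonrecipients; what is new is its uniqueness. Couplings of the two research conditions are also a standard source of bounds [16]. We know of no earlier characterization of the analyses that are invariant to the never-takers, or of the limit of clustered bounds as the frame grows.

Two ideas from other fields are related. In association analysis, a measure is *null invariant* if it is unchanged by adding observations to the (0,0) cell of a fully observed table [17]. Our requirement is similar, but here the table is unobserved and its members are grouped. Pomatto et al. [18] show that suitable independent noise turns a strict ordering of means into stochastic dominance. Results 1 and 3 share the theme that only a mean survives added noise, although the statements and proofs differ.

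# 3. Notation and Potential Outcomes Framework

Each person has baseline covariates $X\in\mathcal X$, potential service receipt indicators $R(1),R(0)$, and potential outcomes $Y(1),Y(0)\in\mathcal Y$. Here $\mathcal X$ is a Borel subset of a Euclidean space, and $\mathcal Y\subset\mathbb R$ is compact with extreme values $y_{\min}<y_{\max}$. Principal strata are labeled by $(R(1),R(0))$, with (1,1) the always-takers and (0,0) the never-takers.

A *cluster* is a finite, possibly empty, unordered list of persons. A *population* is a probability distribution over clusters, with any form of within-cluster dependence. We omit cluster-level covariates; discrete ones can be handled by working within each of their values.

*(A1): No spillover.* Potential values depend only on the assignment of the person's own cluster, and $Y(1)=Y(0)$ for every never-taker.

*(A2): Randomization.* Clusters are independent draws from the population. They are assigned to treatment independently of their contents, with probability $p\in(0,1)$.

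*(A3): Balanced rosters.* A cluster's ITT roster is the same in both conditions and includes everyone who would be served in either.

*(A4): Regularity.* The mean cluster size is finite. In each condition, the number of recipients per cluster has a positive mean and is at most some constant $\bar K$.

The first three conditions correspond to those in [1], with the restriction on never-takers stated at the person level.

Call $(X,Y(t))$ a person's *mark* in condition $t$, and let $\mathcal Z=\mathcal X\times\mathcal Y$. A cluster assigned to condition $t$ reveals the list $A^t$ of its recipients' marks and the list $N^t$ of its nonrecipients' marks. We treat lists as counting measures on $\mathcal Z$, so they can be added and averaged. The trial identifies the distribution of $(A^t,N^t)$ for each $t$. This pair of distributions is the *observed law* $P$.

Let $K^t$ be the number of recipients in a cluster, let $k^t=EK^t$, and define

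$$\delta=EN^1-EN^0. \tag{1}$$

This signed measure has positive and negative parts $\delta^+$ and $\delta^-$. We write $\|\cdot\|$ for the total variation norm, which is the total mass of a nonnegative measure. When $\mathcal X$ is finite, a subscript $x$ restricts a quantity to the cell $X=x$.

# 4. Estimands and Frames

The *core* of a cluster is what remains after deleting its never-takers. The distribution $C$ of the core is the *service population*. A *frame* for $C$ is any population whose core has distribution $C$.

The estimands $\tau_T$, $\tau_{TC}$ and $\tau_{11}$ are the average effects for persons with $R(1)=1$, with $R(1)+R(0)\ge1$, and with $R(1)=R(0)=1$. Each is the expected cluster total of $Y(1)-Y(0)$ in the group divided by the group's expected size, so each depends only on $C$. If $b$ is the expected number of always-takers per cluster, then (A1) gives

$$\tau_{TC}=\frac{\theta}{k^1+k^0-b},\qquad \theta=\int y\,d(EA^1-EA^0+\delta), \tag{2}$$

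where $\theta$ is the ITT effect on cluster totals. The *identified set* for an estimand is its range over all populations that satisfy (A1)-(A4) and have the given observed law.

We represent a large-sample analysis by a functional $\phi(P)$, such as the probability limit of an estimator or of a pair of bounds. We call $\phi$ *frame invariant* if it takes the same value on any two frames for the same service population.

The IPW estimators in [1] are not frame invariant. Suppose that $\mathcal X$ is finite, the propensity score models are saturated, and there is no regression adjustment. Let $n_x$ be the mean number of persons per cluster in cell $x$. The CACE-T estimator and the ratio form of the CACE-TC estimator converge to

$$\frac1{k^1}\sum_x k^1_x\,(\bar y^1_{R,x}-\bar y^0_x)\qquad\text{and}\qquad\frac{\theta}{k^1+k^0-\sum_x k^1_xk^0_x/n_x}, \tag{3}$$

where $\bar y^1_{R,x}$ is the mean outcome of treatment recipients and $\bar y^0_x$ is that of all controls in the cell. Never-takers change $\bar y^0_x$ and $n_x$. They also change the weights $k^1_xk^0_x/n_x$ that the $\tau_{11}$ estimator gives to the cells.

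The reason is that independence of $R(1)$ and $R(0)$ in a cell means $n_{00}n_{11}=n_{10}n_{01}$ for the expected stratum sizes. If $n_{11}>0$, this holds for exactly one number of never-takers. A covariate that singled out the added persons would remove them from (3), but never-takers usually cannot be recognized.

# 5. Frame-Invariant Analyses

## 5.1. Characterization

Define the *signature* of an observed law by

$$I(P)=\big(\text{distribution of }A^1,\ \text{distribution of }A^0,\ \delta\big). \tag{4}$$

Never-takers contribute equally to $N^1$ and $N^0$, so the signature depends only on the service population. Our first result shows that it contains everything with this property.

**Result 1.** *Under (A1)-(A4), a functional $\phi$ is frame invariant if and only if $\phi(P)$ depends on $P$ only through $I(P)$.*

An invariant analysis may therefore use the recipients' data in any way, including their within-cluster dependence. It may use nonrecipients only through $\delta$. It cannot use their intraclass correlation, or the association between their outcomes and the cluster's service rate.

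## 5.2. The Narrowest Invariant Bounds

Let $\mathcal X$ be finite. The nonrecipients' outcomes show that cell $x$ contains on average at least $\|\delta_x^-\|$ persons of type (1,0) and $\|\delta_x^+\|$ of type (0,1). The remaining room for always-takers is

$$s_x=k^1_x-\|\delta^-_x\|=k^0_x-\|\delta_x^+\|=\tfrac12\big(k^1_x+k^0_x-\|\delta_x\|\big),\qquad s=\sum_x s_x. \tag{5}$$

Here we used the fact that $\delta_x$ has signed mass $k^0_x-k^1_x$. Further, a cluster cannot have more always-takers than it has recipients in either condition. Combining the two constraints, define

$$\bar b=\max_\Gamma\sum_x\min\big\{s_x,\ E_\Gamma\min(K^1_x,K^0_x)\big\}, \tag{6}$$

where $\Gamma$ ranges over couplings of the count vectors $(K^1_x)_x$ and $(K^0_x)_x$. This is a finite linear program.

**Result 2.** *Assume (A1)-(A4) and that $\mathcal X$ is finite. Over all service populations with a given signature, the estimands have the following ranges.*

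*(a) The range of $\tau_{TC}$ is $\{\theta/(k^1+k^0-b):0\le b\le\bar b\}$.*

*(b) The range of $\tau_T$ is $[(\psi-sy_{\max})/k^1,\ (\psi-sy_{\min})/k^1]$, where $\psi=\int y\,d(EA^1-\delta^-)$.*

*(c) If $s=0$, there are no always-takers. If $s>0$, let $\ell^t_x$ and $u^t_x$ be the extreme points of the support of recipients' outcomes in cell $x$ and condition $t$. The range of $\tau_{11}$ is an interval with endpoints $\min_x(\ell^1_x-u^0_x)$ and $\max_x(u^1_x-\ell^0_x)$, taken over cells with $s_x>0$.*

*These sets are frame invariant. Any frame-invariant set that always contains the estimand contains the corresponding set above.*

Without covariates, the smallest denominator in (a) has the closed form

$$k^1+k^0-\bar b=\tfrac12\big[k^1+k^0+\max(\|\delta\|,W)\big],\qquad W=\sum_{i\ge1}\big|\Pr(K^1\ge i)-\Pr(K^0\ge i)\big|. \tag{7}$$

Both $\|\delta\|$ and $W$ are evidence that the treatment changed who was served. The first is the familiar person-level evidence from outcomes. The second comes from the distribution of caseloads across clusters. Only the larger of the two matters.

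Because $\bar b\le\min(k^1,k^0)$, the bounds on $\tau_{TC}$ have the sign of $\theta$ and differ by at most a factor of two. In contrast, the bounds on $\tau_{11}$ use only the supports of the outcomes. For inference, the union of the bounds over a confidence region for the signature is a confidence set for the estimand.

## 5.3. Broad Frames

In a particular frame, the identified sets can be narrower than those in Result 2. One might suspect that only contrived frames erase this extra information. The next result shows that ordinary broad frames do so.

Let $\mathcal Z$ be finite, and start from a population with bounded cluster sizes. Add to each cluster an independent random list of never-takers with finite mean size. Let $G$ be the probability mass function of its count vector, extended by zero to $\mathbb Z^{\mathcal Z}$, and put

$$\epsilon(G)=\max_{z\in\mathcal Z}\sum_v|G(v+e_z)-G(v)|,$$

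where $e_z$ is a unit vector. Thus $\epsilon(G)$ is small when one extra never-taker would be hard to notice.

**Result 3.** *Assume (A1)-(A4), finite $\mathcal X$ and $\mathcal Y$, and the construction above. The identified sets for $\tau_{TC}$ and $\tau_T$, and for $\tau_{11}$ if $s>0$, are subintervals of the sets in Result 2. As $\epsilon(G)\to0$, their endpoints are within $O(\epsilon(G))$ of those in Result 2, with a constant that depends on the starting population.*

*If the added counts are independent Poisson variables with means $L\lambda_z$, where every $\lambda_z>0$, the error is $O(L^{-1/2})$. For some populations the error for $\tau_{TC}$ has exactly this order.*

Hence Result 2 also describes what an evaluator with such a broad roster can learn, whether or not invariance is required.

## 5.4. Point Identification

Some point estimates are frame invariant. An example is the instrumental variable estimand $\theta/k^1$, which equals $\tau_{TC}$ under monotonicity. However, it can lie outside the identified set. We now ask whether some other invariant estimate avoids this problem.

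An *assumption on the service population* is a set $\mathcal M$ of service populations. It is *irrefutable* if every observed law arises from a frame for some member of $\mathcal M$. It is *identifying* if members of $\mathcal M$ that can produce the same observed law have the same $\tau_{TC}$.

In a non-clustered RCT, widening the frame adds new units rather than enlarging existing ones. There, a population is a finite measure on persons, and a frame adds a measure of never-takers to the service population. The data are the four measures of marks for recipients and nonrecipients in the two conditions, known up to a common scale. The definitions in (1), (2) and (5) are unchanged.

**Result 4.** *Assume (A1)-(A4) and that $\mathcal X$ and $\mathcal Y$ are finite.*

*(a) In a clustered RCT, every signature with $s>0$ and $\theta\ne0$ is shared by two observed laws whose identified sets for $\tau_{TC}$ are disjoint. Hence no frame-invariant functional always lies in the identified set.*

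*(b) In a clustered RCT, no assumption on the service population is both irrefutable and identifying.*

*(c) In a non-clustered RCT, exactly one frame-invariant functional always lies in the identified set for $\tau_{TC}$, namely $\theta/(k^1+k^0-s)$.*

The conditions in (a) exclude only the cases in which Result 2 already determines $\tau_{TC}$. The estimate in (c) treats as many nonrecipients as possible as never-takers. It has no clustered counterpart, because in some frames the never-takers reveal how treatment and control clusters must be paired, and that pairing can rule the estimate out.

# 6. Numerical Illustrations

The figures in this section are exact population calculations.

**IPW estimators.** Take stratum shares 0.35, 0.35, 0.15 and 0.15 for (1,1), (1,0), (0,1) and (0,0), with no covariates. Let recipients have mean outcome 0.3 in the treatment condition and 0.1 in the control condition, in every stratum, and let all other stratum means be 0. This reproduces the stratum effects in the simulations of [1], and the IPW estimators are consistent. Now multiply the roster size by $n$ by adding never-takers with mean outcome 0.5. Table 1 shows the resulting limits.

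**Table 1. Limits of the IPW estimators in [1] as the frame is widened**

| Roster multiple $n$ | CACE-T | CACE-TC, ratio form | CACE-TC, weighted means |
|---|---|---|---|
| 1 (equal to the true effects) | .250 | .188 | .188 |
| 2 | .025 | .156 | .107 |
| 4 | −.088 | .144 | .076 |
| $\infty$ | −.200 | .133 | .050 |

Notes. With $a=0.5(n-1)$, the three columns are $0.3-(0.05+a)/n$, $0.16/(1.2-0.35/n)$, and $(0.16-0.2a/n)/(1.2-0.35/n)$.

If the added never-takers have mean 0 instead, the estimated effect for never-takers converges to zero in every frame. That check raises no warning, yet both CACE-TC limits still fall toward 0.133.

**Caseload evidence.** Suppose that half of the treatment clusters serve 2 persons and half serve 8, that every control cluster serves 5, and that $\delta=0$ and $\theta>0$. Person-level distributions show no change in who is served, and they allow $\tau_{TC}$ to be as large as $\theta/5$. Because $W=3$, Result 2 gives $\theta/10\le\tau_{TC}\le\theta/6.5$.

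**Early Head Start.** The non-clustered application in [1] reports an ITT effect of 2.061 points and service rates of 0.90 and 0.38. Ignoring sampling error, the invariant bounds for $\tau_{TC}$ start at $2.061/1.28=1.61$ and end no higher than $2.061/0.90=2.29$. The actual frame is narrow, which raises the lower bound to 2.06 because the CACE-TC share cannot exceed one. That improvement would be lost on a roster at least 28 percent larger.

# 7. Conclusions

Complier estimands describe the persons who might be served, but their estimators can depend on how many other persons were listed with them. Under (A1)-(A4), an analysis avoids this dependence exactly when it is a function of the signature. An evaluator who relies on ignorability or independence should therefore explain why it holds for the roster actually chosen. The CACE-TC estimand is the most robust of the three, since it remains bounded within a factor of two in every frame.

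Several questions remain. Results 3 and 4 are proved only for finitely many covariate and outcome values, and Result 4 concerns only the CACE-TC estimand. We have not studied finite-sample precision, which depends on the frame even for invariant analyses. Finally, all of the results require that never-takers be unaffected, so spillover [19] would call for a different theory.

# Appendix A. Proofs

For a core $c$, let $D^t(c)$ list the marks in condition $t$ of its members who are not served in that condition. Thus $D^1$ comes from stratum (0,1) and $D^0$ from stratum (1,0). Put $\Delta=D^1-D^0$. In every frame, $N^1-N^0=\Delta$, so $\delta=E\Delta$.

Call two service populations *linked* if they have frames, with a bounded number of never-takers per cluster, that produce the same observed law.

## A.1. Proof of Result 1

**Lemma 1.** *Let $c_1,c_2,c_1',c_2'$ be jointly distributed cores, where each $c_i$ has distribution $C$ and each $c_i'$ has distribution $C'$. Suppose that, for $i=1,2$,*

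$$A^1(c_i')=A^1(c_i),\qquad A^0(c_i')=A^0(c_{3-i}),\qquad\Delta(c_1)+\Delta(c_2)=\Delta(c_1')+\Delta(c_2').$$

*Then $C$ and $C'$ are linked.*

**Proof.** Let $S_1$ be the sum of the eight lists $D^t(c_i)$ and $D^t(c_i')$, and let $S_2=S_1+\Delta(c_1)-\Delta(c_1')$. Then $S_1$ contains $D^0(c_1)$ and $D^0(c_2')$, and $S_2$ contains $D^0(c_2)$ and $D^0(c_1')$. We can therefore add never-takers so that the control-condition nonrecipient list is $S_i$ for $c_i$ and $S_{3-i}$ for $c_i'$. At most $10\bar K$ are needed per cluster.

In the control condition, $c_i'$ now looks the same as $c_{3-i}$. In the treatment condition, $c_i'$ looks the same as $c_i$, because

$$S_2+\Delta(c_1')=S_1+\Delta(c_1),\qquad S_1+\Delta(c_2')=S_2+\Delta(c_2).$$

Choosing $i$ by a fair coin gives the two frames. ∎

Taking $c_1=c_2$ and $c_1'=c_2'$ shows that any modification of the cores that preserves $(A^1,A^0,\Delta)$ is a link.

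**Lemma 2.** *Any two service populations with the same signature are joined by a finite chain of links.*

**Proof.** We join an arbitrary $C$ to a service population that depends only on its signature.

*Step 1: Remove the always-takers.* Replace an always-taker who has outcomes $(Y(1),Y(0))=(y^1,y^0)$ by two persons with the same covariates: a (1,0) person with outcomes $(y^1,y_{\min})$ and a (0,1) person with outcomes $(y_{\min},y^0)$. This preserves $(A^1,A^0,\Delta)$. A core is now a pair $(U,V)$, where $U$ lists the (1,0) persons and $V$ the (0,1) persons. The list $U$ determines $A^1$ and $D^0$, and $V$ determines $A^0$ and $D^1$.

*Step 2: Change the coupling.* Draw independent cores $c_i=(U_i,V_i)$ and set $c_i'=(U_i,V_{3-i})$. By Lemma 1, the service population is linked to the one in which $U$ and $V$ are independent. Hence two links suffice to replace the joint distribution of $(U,V)$ by any other with the same marginals.

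*Step 3: Standardize $ED^0$ and $ED^1$.* Since $\delta=ED^1-ED^0$, the measure $\omega=ED^0-\delta^-=ED^1-\delta^+$ is nonnegative. Seat the members of $U$ uniformly at random in $\bar K$ numbered slots, leaving some slots empty if necessary. Flag each member with probability $(d\omega/dED^0)(X,Y(0))$. Do the same for $V$, using $(d\omega/dED^1)(X,Y(1))$. In both lists, a given slot holds a flagged person whose unserved mark lies in $dz$ with probability $\omega(dz)/\bar K$.

For $i=1,\dots,\bar K$ in turn, use Step 2 to couple the lists so that either neither slot $i$ is flagged, or both are flagged with the same unserved mark. In the second case, reset both unserved outcomes to $y_{\min}$. This preserves $(A^1,A^0,\Delta)$, and it leaves the distribution of each other slot unchanged. At the end,

$$ED^0=\delta^-+\omega^*,\qquad ED^1=\delta^++\omega^*,$$

where $\omega^*$ puts all outcomes at $y_{\min}$ and has the covariate marginal of $\omega$. Because there are no always-takers, that marginal equals the covariate marginal of $EA^1-\delta^-$. Thus $ED^0$ and $ED^1$ now depend only on the signature.

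*Step 4: Make the unserved outcomes independent.* Make $U$ and $V$ independent, and seat $U$ at random again. The unserved mark in each slot then has subprobability distribution $ED^0/\bar K$.

For $i=1,\dots,\bar K$ in turn, draw two copies $U_1,U_2$ of the current seated list. Take them conditionally independent given a common status for slot $i$, where the status is either "empty" or the occupant's covariate value. Swap the $Y(0)$ values of the two occupants to obtain $U_1',U_2'$. Draw $V_1,V_2$ independently, and apply Lemma 1 to $c_j=(U_j,V_j)$ and $c_j'=(U_j',V_{3-j})$. The lemma applies because the swap preserves the sum of the two $D^0$ lists.

The effect is to redraw $Y(0)$ in slot $i$ from the conditional distribution of the outcome given $X$ under $ED^0$, independently of everything else. After the last slot, $U$ is generated by drawing $A^1$ and giving each member an independent $Y(0)$ from that distribution. Treat $V$ in the same way. The resulting service population depends only on the signature. ∎

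**Proof of Result 1.** A function of the signature is frame invariant, since the signature depends only on $C$. Conversely, a frame-invariant functional defines a function of $C$ that takes equal values on linked service populations. By Lemma 2, it is constant among those with a given signature. ∎

## A.2. Proof of Result 2

**Lemma 3.** *Fix a signature and a distribution $\nu$ on $\mathcal Y$. Take any coupling of $A^1$ and $A^0$, and any random partial matching of their members within cells, with $b_x\le s_x$ expected pairs in cell $x$. There is a service population with this signature whose always-takers are the matched pairs, and for which $ED^0_x=\delta_x^-+(s_x-b_x)\nu$.*

**Proof.** Make each unmatched member of $A^1$ in cell $x$ a (1,0) person. Draw the person's $Y(0)$ independently from the normalization of $\delta^-_x+(s_x-b_x)\nu$. By (5), this measure has mass $k^1_x-b_x$, the expected number of such persons, so it equals $ED^0_x$. If the mass is zero, there are no such persons. Treat the unmatched members of $A^0$ likewise, using $\delta_x^++(s_x-b_x)\nu$. Then $ED^1-ED^0=\delta$. ∎

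**Proof of Result 2.** (a) In any service population, $k^1_x-b_x=\|ED^0_x\|\ge\|\delta_x^-\|$, so $b_x\le s_x$. Also $b_x\le E\min(K^1_x,K^0_x)$. Hence $b\le\bar b$.

Conversely, extend an optimal $\Gamma$ in (6) to a coupling of $A^1$ and $A^0$ by drawing each list given its counts. In each cell, match $\min(K^1_x,K^0_x)$ pairs with a suitable probability, and none otherwise. This gives any $b_x$ between zero and the corresponding term of (6). Lemma 3 and (2) complete the proof of (a).

Without covariates, $E\min(K^1,K^0)=\sum_i\Pr(K^1\ge i,K^0\ge i)$. This is at most $\sum_i\min\{\Pr(K^1\ge i),\Pr(K^0\ge i)\}=(k^1+k^0-W)/2$, with equality under the quantile coupling. This proves (7).

(b) Let $\mu$ be the expected list of marks $(X,Y(0))$ among persons with $R(1)=1$. Then $k^1\tau_T=\int y\,d(EA^1-\mu)$. Since $\mu\ge ED^0\ge\delta^-$ and $\|\mu\|=k^1$, the measure $\mu-\delta^-$ is nonnegative with mass $s$. This gives the bounds. Lemma 3 attains every value between them, using no matches and a $\nu$ supported on $\{y_{\min},y_{\max}\}$.

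(c) Always-takers occur only in cells with $s_x>0$, and their outcomes lie in the recipients' supports. This gives the bounds. Now fix such a cell and couple $A^1$ and $A^0$ independently. With positive probability, $A^1$ has a member in the cell with outcome arbitrarily near $u^1_x$, and $A^0$ has one with outcome arbitrarily near $\ell^0_x$. On this event, match one such pair with a probability small enough that $b_x\le s_x$. Lemma 3 then gives $\tau_{11}$ arbitrarily near $u^1_x-\ell^0_x$, with equality possible when $\mathcal Y$ is finite. The lower endpoint is symmetric, and mixtures give the values in between.

Finally, the three sets depend only on the signature. By Result 1, so does any frame-invariant set. If it always contains the estimand, it must contain the estimand's value for every service population with that signature. ∎

## A.3. Proof of Result 3

Adding never-takers preserves the signature, so the identified sets lie inside those of Result 2. They are intervals, because the populations with a given observed law form a convex set and each estimand is a ratio of linear functionals with a positive denominator.

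Let $d=|\mathcal Z|$. For integers $r\ge0$, define $G_r(v)=\min_{\|u\|_\infty\le r}G(v+u)$. This function vanishes unless $v\ge0$. Bounding $G(v)-G_r(v)$ by $\sum_{\|u\|_\infty\le r}|G(v+u)-G(v)|$ and telescoping along unit steps gives

$$1-\sum_vG_r(v)\le(2r+1)^d\,dr\,\epsilon(G). \tag{A.1}$$

For a measure $Q$ on clusters, let $Q*f$ be the measure obtained by independently adding never-takers with count vector $v$, with weight $f(v)$. If $F$ is a frame for $C$ with at most $B$ never-takers per cluster, then

$$C*G_{r+B}\le F*G_r,\qquad F*G_{r+B}\le C*G_r. \tag{A.2}$$

To see this, let $F(c,h)$ be the probability of core $c$ with never-taker counts $h$. Then $F*f$ gives $(c,v)$ the weight $\sum_hF(c,h)f(v-h)$. For $\|h\|_\infty\le B$, we have $G_{r+B}(v)\le G_r(v-h)$ and $G_{r+B}(v-h)\le G_r(v)$, which yields (A.2).

Let $Q$ be the starting population and $C_0$ its service population. Let $C'$ have the same signature and attain a chosen endpoint in Result 2. Lemma 2 gives a chain $C_0,C_1,\dots,C_J=C'$. Choose $B$ to bound the number of never-takers in $Q$ and in all of the linking frames. Neither $J$ nor $B$ depends on $G$.

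We construct populations $Q_i$ that have the same observed law as $Q*G$ and satisfy

$$Q_i\ge C_i*G_{(2i+1)B}. \tag{A.3}$$

By (A.2), we may take $Q_0=Q*G$. Given $Q_i$, let $F$ and $F'$ be frames for $C_i$ and $C_{i+1}$ with the same observed law, and set

$$Q_{i+1}=Q_i-F*G_{(2i+2)B}+F'*G_{(2i+2)B}.$$

The subtracted measure is at most $Q_i$, by (A.2) and (A.3). The added and subtracted measures have the same mass and produce the same observed data. Thus $Q_{i+1}$ is a population with the same observed law as $Q_i$. It dominates the added measure, so (A.2) gives (A.3) for $i+1$.

By (A.1) and (A.3), the service population of $Q_J$ is $(1-\rho)C'+\rho C''$ for some $C''$, with $\rho=O(\epsilon(G))$. Core sizes and outcomes are bounded, and the estimand's denominator is positive under $C'$. Therefore its value under $Q_J$ is within $O(\epsilon(G))$ of the chosen endpoint.

For independent Poisson counts, unimodality shows that $\epsilon(G)$ is twice the largest modal probability of the coordinates. This is $O(L^{-1/2})$.

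For the exact order, take no covariates and $\mathcal Y=\{0,1\}$. Each starting cluster has four members:

- two (1,0) persons with $Y(1)=1$, whose $Y(0)$ values are 0 and 1;
- two (0,1) persons with $Y(0)=0$, whose $Y(1)$ values are both 0 or both 1, with equal probability.

Then $k^1=k^0=2$, $\delta=0$, $\bar b=2$ and $\theta=2$, so the invariant upper bound on $\tau_{TC}$ is 1.

Let $M$ be the Poisson number of added never-takers with outcome 1, and let $j$ be its mode. Let $H^t$ count the nonrecipients with outcome 1 in condition $t$. Then $H^0$ is distributed as $M+1$, and $H^1$ as an equal mixture of $M$ and $M+2$. In any population with this observed law, $|H^1-H^0|$ is at most 2 minus the number of always-takers in the cluster. Hence

$$2-b\ \ge\ E|H^1-j-1|-E|H^0-j-1|\ =\ \Pr(M=j).$$

The right side has order $L^{-1/2}$. Since $\tau_{TC}=2/(4-b)$, the sharp upper bound falls short of 1 by at least this order. ∎

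## A.4. Proof of Result 4

**(a)** For the first observed law, take a service population with $b=\bar b$ and add no never-takers. The mean cluster size is $k^1+k^0-\bar b$. Any population with this observed law has mean core size $k^1+k^0-b$ no larger than that, so $b\ge\bar b$. By Result 2, $b=\bar b$.

For the second, apply Lemma 3 with independent $A^1$ and $A^0$, no matches, and $\nu$ uniform on $\mathcal Y$. There are finitely many possible cores. Add never-takers deterministically so that different cores give different cluster sizes. In this observed law, the cluster size determines the data in each condition. Since size is the same in both conditions, every population with this observed law has the same joint distribution of $(A^1,A^0,\Delta)$.

In each cluster, $\|\Delta_x\|\le\|D^1_x\|+\|D^0_x\|$, which is $K^1_x+K^0_x$ minus twice the number of always-takers in the cell. Therefore

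$$b\le\tfrac12\sum_x\big(k^1_x+k^0_x-E\|\Delta_x\|\big). \tag{A.4}$$

In every cell,

$$E\|\Delta_x\|\ge\|\delta_x\|\qquad\text{and}\qquad E\|\Delta_x\|\ge E|K^1_x-K^0_x|.$$

Both inequalities are strict when $s_x>0$. To see this, fix $y\ne y'$ and use the constructed population. With positive probability, both counts are positive, all of $D^1_x$ is at $y$, and all of $D^0_x$ is at $y'$. On this event, $\|\Delta_x\|=K^1_x+K^0_x>|K^1_x-K^0_x|$, so the second inequality is strict. Interchanging $y$ and $y'$ shows that the coordinate of $\Delta_x$ at $y$ takes both signs, so the first is strict.

Since $s>0$, (A.4) gives

$$b<\sum_x\min\{s_x,\ E\min(K^1_x,K^0_x)\}\le\bar b.$$

As $\theta\ne0$, the two identified sets are disjoint by (2). A frame-invariant functional takes the same value at both observed laws by Result 1, so it misses at least one of the sets.

**(b)** We need a case in which a single link suffices.

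**Lemma 4.** *Let $\mathcal Z$ be finite. If $C$ and $C'$ have the same signature, and $A^1$ and $A^0$ are independent under $C'$, then $C$ and $C'$ are linked.*

**Proof.** Form a directed graph with a vertex $(t,a)$ for each value $a$ in the support of $A^t$. It has two kinds of edges:

- Each core $c$ in the support of $C$ gives an edge from $(0,A^0(c))$ to $(1,A^1(c))$, with weight $C(c)$ and label $\Delta(c)$.
- Each core $c'$ in the support of $C'$ gives an edge from $(1,A^1(c'))$ to $(0,A^0(c'))$, with weight $C'(c')$ and label $-\Delta(c')$.

The graph is connected by independence. Because the signatures agree, the incoming and outgoing weights are equal at each vertex, and the weighted sum of the labels is zero.

These conditions are homogeneous linear equations in the weights, with integer coefficients. Rational points are dense in their solution space. The strictly positive weight vector is therefore a finite sum $\sum_l\gamma_lw_l$, where $\gamma_l>0$ and each $w_l$ is a strictly positive integer solution.

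Fix $l$, and repeat each edge according to $w_l$. The resulting directed multigraph is connected and balanced. By Euler's theorem, it has a closed walk that uses each edge once. Attach a count vector $N$ to the start of the walk, and add the label to it at each step. The labels sum to zero, so $N$ returns to its initial value.

For each edge in the walk, add never-takers to its core so that $N^0$ equals the vector attached to the edge's control end. This is possible if all coordinates of the initial vector are large enough. Then $N^1$ equals the vector attached to the treatment end.

The walk alternates between edges from $C$ and $C'$. At each visit to a vertex $(t,a)$, the two adjacent clusters show the same data in condition $t$. Give each constructed cluster weight $\gamma_l$, and sum over $l$. The result is a frame for $C$ and a frame for $C'$ with the same observed law. ∎

Now let $\mathcal M$ be irrefutable. Choose a signature with $s>0$ and $\theta\neq0$, for example that of clusters with a single always-taker whose effect is nonzero. The set $\mathcal M$ contains service populations $C$ and $C'$ that produce the first and second observed laws in (a). They have the same signature and different values of $\tau_{TC}$. Under $C'$, the lists $A^1$ and $A^0$ are independent, because the second observed law fixes their joint distribution. By Lemma 4, $C$ and $C'$ can produce the same observed law, so $\mathcal M$ is not identifying.

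**(c)** Let $\alpha^t$ and $\eta^t$ be the measures of recipient and nonrecipient marks, so that $\delta=\eta^1-\eta^0$. The quantity $\theta/(k^1+k^0-s)$ is scale free and depends only on $(\alpha^1,\alpha^0,\delta)$. It is therefore frame invariant.

Construct a service population with three groups in cell $x$: always-takers of mass $s_x$, (1,0) persons whose $Y(0)$ values have measure $\delta^-_x$, and (0,1) persons whose $Y(1)$ values have measure $\delta^+_x$. Draw the outcome of anyone served in condition $t$ from $\alpha^t_x/k^t_x$. By (5), the recipient measures are $\alpha^1$ and $\alpha^0$. Adding never-takers with measure $\eta^1-\delta^+=\eta^0-\delta^-$, which is nonnegative, reproduces the observed data. This population has $b=s$, so the stated value lies in the identified set.

The same service population with no never-takers has total mass $k^1+k^0-s$. Any population producing those data has $b\ge s$, because its core cannot exceed that mass. It also has $b\le s$, as in the proof of Result 2. The identified set in this frame is therefore the single point $\theta/(k^1+k^0-s)$. A functional that always lies in the identified set must take this value there, and invariance forces the same value in the original frame. ∎
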